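# Arithmetic Circuits for Bayesian Inference in the Fewest Multiplication Rounds Need Nearly Quadratic Work

Claude

*Autonomous unpublished manuscript*

## Abstract

I prove lower bounds on the work of exact parallel inference by division-free arithmetic circuits, which may subtract and use arbitrary constants. The hard networks are chains of $n$ cliques whose tables are the inputs. Variables have range $r$, separators have $s\ge2$ variables, and $R=r^s$. Both $n$ and $R$ are assumed to exceed fixed polynomials in $s$.

Serial inference takes $O(nrR)$ operations. If $n$ and $s$ are powers of two, every circuit with the minimum number of multiplication rounds, $\log_2 n$, performs $\Omega(nR^2/s^{12})$ multiplications. With $k\le s/4-3$ extra rounds, it performs $\Omega(nRr^{\lfloor s/(2k+6)\rfloor}/s^{12})$. Neither bound assumes monotonicity, multilinearity, or an order on the inputs.

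Further bounds hold for deeper homogeneous circuits that are balanced or have a single shape. In particular, the normal form of Valiant, Skyum, Berkowitz, and Rackoff forces a polynomial increase in size. The case of unrestricted circuits of polylogarithmic depth remains open.

## 1 INTRODUCTION

Two techniques govern the cost of exact inference in Bayesian networks. *Message passing* on a junction tree takes time linear in the total size of the clique tables. *Pointer jumping* shortens long chains of dependent messages by repeatedly composing neighboring tables. Pennock (1998) combined them to obtain parallel time $O(w\log n)$ for every network with $n$ variables and cliques of size $w$.

The speed is expensive. If separators have $R=r^s$ configurations, a serial message is a vector of length $R$, whereas a composed table is an $R\times R$ matrix. Pennock's algorithm accordingly uses $nR^3$ processors. He raises the question of work efficiency for an additional factor of $\log n$, but in a wide network the passage from vectors to matrices costs far more.

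Subtraction recovers part of this loss, since fast matrix multiplication lowers the exponent. One might hope to recover the rest by replacing the matrices with a much shorter algebraic summary. The summary could mix tables from distant parts of the network, and its unwanted terms could cancel later. Lower bounds for sum-product computation do not exclude this.

This paper shows that no circuit with as few multiplication rounds as pointer jumping can use such a summary. Table 1 lists the results, omitting size conditions and factors polynomial in $s,k,\ell,d$. The serial cost is $nrR$. The last three rows assume that $s$ is a prime power, and write $Q=R/r$.

| Division-free computation | Lower bound | Theorem |
|---|---|---|
| Any circuit with $\log_2 n$ rounds ($n,s$ powers of two) | $nR^2$ | 1(a) |
| Any circuit with $\log_2 n+k$ rounds, $k\le s/4-3$ | $nRr^{\lfloor s/(2k+6)\rfloor}$ | 1(b) |
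| Any polynomial in homogeneous summaries of degree $\ell\ge s$ | $nQ^{1+\ell/(\ell+2s)}$ | 2(a) |
| Homogeneous circuit, $k$-balanced above degree $\ell\ge s$ | $nQ^{1+1/(8k+2)}$ | 2(b) |
| Homogeneous circuit of a single shape, $d$ rounds | $nQ^{1+\Omega(1/\log d)}$ | 2(c) |

Table 1: Lower Bounds on Multiplications or Summaries.

For binary variables and $n=16s^3$, the first row concerns an explicit polynomial in $N$ inputs that has a circuit of size $O(N)$. At minimum multiplicative depth, it needs $N^{2-o(1)}$ multiplications. The earlier bounds that I know for general circuits with $d$ rounds have exponent $1+O(1/d)$.

The proof compares two ideals. One is generated by the circuit's intermediate results, and the other by derivatives of the likelihood. An inequality for Hilbert series converts this comparison into a question about percolation.

Section 2 defines the networks and circuits, and Section 3 outlines the argument in a small case. Section 4 proves the main algebraic bound. Sections 5 and 6 apply it, first to few rounds and then to many. Section 7 discusses earlier work, and Section 8 states what remains open.

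## 2 BAYESIAN NETWORKS AND CIRCUITS

Let $A_{1-s},\dots,A_n$ be independent and uniform on $\{1,\dots,r\}$, where $r\ge2$. For $1\le i\le n$, let $O_i$ be a binary variable with parents $A_{i-s},\dots,A_i$ and table

$$\psi_i(a_{i-s},\dots,a_i)=\Pr(O_i=1\mid a_{i-s},\dots,a_i).$$

The probability that every $O_i$ equals 1 is $r^{-(n+s)}f$, where

$$f=\sum_{a_{1-s},\dots,a_n}\ \prod_{i=1}^n\psi_i(a_{i-s},\dots,a_i).\tag{1}$$

I call this network the *chain of order $s$*, and $f$ its *likelihood*. The junction tree on the unobserved variables is a path, with cliques of size $s+1$ and separators of size $s$. The likelihood is homogeneous of degree $n$ in the $N=nrR$ table entries.

Evidence is not essential. If we add variables $B_1=O_1$ and $B_i=B_{i-1}\wedge O_i$, the same quantity is the marginal $\Pr(B_n=1)$. The clique tables grow by only a constant factor.

A *circuit* over a field is a sequence of $S$ *products*. Each multiplies two *factors*, which are affine combinations of inputs and earlier products. The output is another affine combination. Inputs and products are both called *items*. Inputs belong to round 0, and a product belongs to the round after the latest item in its factors.

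Additions, subtractions, and multiplications by constants are free, so $S$ bounds the work from below. The results hold over every field. Over the reals, a circuit that is correct for all tables with entries in $(0,1)$ computes $f$ identically.

Serial message passing computes $f$ with at most $nrR$ products. Alternatively, write $f=\mathbf 1^{\mathsf T}M_1\cdots M_n\mathbf 1$, where $M_i$ is the $R\times R$ transfer matrix of $\psi_i$. Multiplying in pairs takes $\lceil\log_2n\rceil$ rounds and $O(nR^{\omega+\varepsilon})$ products, where $\omega$ is the matrix multiplication exponent and $\varepsilon>0$ is fixed. Fewer rounds are impossible, because an item in round $j$ has degree at most $2^j$.

We may assume that no factor has a constant term. To arrange this, replace each product $UV$, in order, by $(U-U(0))(V-V(0))$. The difference is an affine combination of items from earlier rounds, which later combinations can absorb. Neither $S$ nor the number of rounds increases.

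For an ideal $I$, the power $I^t$ is generated by all products of $t$ elements of $I$. By the product rule, a derivative of order $j<t$ of an element of $I^t$ lies in $I^{t-j}$.

## 3 AN EXAMPLE: CHAINS OF ORDER TWO

Take $s=2$. Serial inference uses about $nr^3$ products, while the first round of pairwise composition uses $nr^4/2$. The following outline explains why every circuit with $\log_2n$ rounds needs $\Omega(nr^4)$. The proofs come in the next two sections.

The circuit must double its degree in every round. Hence $f$ is a polynomial of degree $n/2$ in the quadratic forms from the first round. If $I$ is the ideal they generate, every derivative of $f$ of order below $n/2$ lies in $I$.

Now differentiate with respect to one entry of every third table. These entries determine the whole assignment in (1), so only one monomial remains. We have used about $n/3$ derivatives, and can spend the rest deleting other variables from that monomial. Thus $I$ contains many specific monomials, whatever the circuit does.

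Keep each table entry independently with probability $1/r$. There are $r^2$ states at each time, and each keeps one outgoing transition on average. The probability that none of our monomials survives turns out to be $\exp(-\Omega(nr^2))$.

If the $S$ quadratic forms were monomials, positive correlation would make this probability at least $(1-r^{-2})^S$. The main observation is that the same inequality holds for arbitrary forms. Comparing exponents gives $S=\Omega(nr^4)$.

## 4 IDEALS THAT CONTAIN THE LIKELIHOOD

This section bounds the generators of any ideal that contains the likelihood in a high power. It treats the algebra first and the percolation second.

### 4.1 A CORRELATION INEQUALITY FOR IDEALS

**Lemma 1.** *Let $I$ be generated by homogeneous polynomials $g_1,\dots,g_p$ of positive degrees. Let $\mathcal M$ be a set of squarefree monomials in $I$. Keep each variable independently with probability $z\in(0,1)$. Then*

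$$\Pr(\text{no monomial in }\mathcal M\text{ has all its variables kept})\ \ge\ \prod_{i=1}^p\bigl(1-z^{\deg g_i}\bigr).$$

*Proof.* Let $P$ be the polynomial ring, with $v$ variables. For a homogeneous ideal $J$, define

$$\eta(J)=(1-z)^v\sum_{e\ge0}\dim(P/J)_e\,z^e .$$

The series converges, and $\eta(0)=1$. Enlarging $J$ cannot increase $\eta(J)$.

Let $g$ be homogeneous of degree $b$. Multiplication by $g$ maps $(P/J)_{e-b}$ into $(P/J)_e$, with cokernel $(P/(J,g))_e$. Therefore

$$\dim(P/(J,g))_e\ge\dim(P/J)_e-\dim(P/J)_{e-b}.$$

Multiplying by $z^e$ and summing gives $\eta((J,g))\ge(1-z^b)\eta(J)$. By induction, $\eta(I)\ge\prod_i(1-z^{\deg g_i})$.

Now let $J$ be generated by $\mathcal M$. The monomials outside $J$ form a basis of $P/J$. Draw a random monomial whose exponents are independent, each equal to $j$ with probability $(1-z)z^j$. It lies outside $J$ with probability $\eta(J)$.

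Each variable divides this monomial independently with probability $z$. Since the members of $\mathcal M$ are squarefree, $\eta(J)$ is the probability in the statement. Finally, $J\subseteq I$ gives $\eta(J)\ge\eta(I)$. ∎

### 4.2 PERCOLATION IN CHAINS

A sequence $c$ over $\{1,\dots,r\}$ uses, at step $j$, the *edge* $(j;c_{j-s},\dots,c_j)$.

**Lemma 2.** *Consider $h\ge1$ consecutive steps, with $h^2\le R$. Open each edge independently with probability $1/r$. The probability that no sequence uses only open edges in these steps is at most $\exp(-R/(2h^2))$.*

*Proof.* We use Janson's inequality (Janson, Łuczak, and Ruciński 2000, Theorem 2.18). Suppose that elements of a set are selected independently, and that $Y_c$ indicates that a specified subset $E_c$ is entirely selected. Then

$$\Pr\Bigl(\sum_cY_c=0\Bigr)\le e^{-\mu^2/\bar\Delta},\qquad \mu=\sum_c\mathbb E Y_c,\qquad \bar\Delta=\sum_{E_c\cap E_{c'}\ne\emptyset}\mathbb E[Y_cY_{c'}].$$

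The last sum is over ordered pairs and includes $c=c'$.

Here there are $r^{h+s}$ sequences, each using $h$ edges, so $\mu=R$. Let $X$ be the number of edges shared by two independent uniform sequences. Then

$$\bar\Delta/\mu^2=\mathbb E\bigl[r^X\,\mathbf 1_{X\ge1}\bigr].$$

The two sequences agree at each position independently with probability $1/r$. If their maximal intervals of agreement longer than $s$ are $W_1,\dots,W_j$, then $X=\sum_i(|W_i|-s)$.

A specified family of $j$ disjoint intervals arises in this way with probability at most $r^{-\sum_i|W_i|}$. It therefore contributes at most $R^{-j}$ to the expectation. There are $h(h+1)/2\le h^2$ intervals longer than $s$, so

$$\bar\Delta/\mu^2\le\sum_{j\ge1}\binom{h^2}{j}R^{-j}\le e^{h^2/R}-1\le 2h^2/R.\qquad∎$$

### 4.3 BOUNDING THE GENERATORS

Section 6 needs a version of (1) in which each edge carries several variables. Give every edge $\lambda\ge1$ variables of its own. Let $X_j(c)$ be the product of the variables on the edge that $c$ uses at step $j$, and define

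$$F_{m,s,\lambda}=\sum_{c_{1-s},\dots,c_m}\ \prod_{j=1}^mX_j(c).$$

Thus $f=F_{n,s,1}$.

**Proposition 3.** *Let $s\ge1$ and $L=8s^3\lambda$, and suppose that $m\ge2L$ and $R\ge32L^3$. Let $I$ be generated by homogeneous polynomials $g_1,\dots,g_p$ of positive degrees. If $F_{m,s,\lambda}\in I^t$ for an integer $t\ge m/s$, then*

$$\sum_{i=1}^p-\ln\bigl(1-r^{-\deg(g_i)/\lambda}\bigr)\ \ge\ \frac{mR}{32L^4}.\tag{2}$$

*Proof.* Put $B=2sm/L$. Let $\mathcal M$ consist of the monomials $\prod_{j\notin E}X_j(c)$, for all sequences $c$ and all sets $E$ of at most $B$ steps.

*Step 1: $\mathcal M\subseteq I$.* Fix $c$ and $E$. Mark steps $1,s+2,2s+3,\dots$, and also step $m$. At most $m/(s+1)+2$ steps are marked, and the edges that $c$ uses at these steps determine $c$.

Choose one variable from each of these edges, and all variables from the edges that $c$ uses at steps in $E$. Differentiate $F_{m,s,\lambda}$ once with respect to each chosen variable. Only the term of $c$ survives. The result is a monomial with coefficient 1 that divides $\prod_{j\notin E}X_j(c)$.

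Since $\lambda B=m/(4s^2)$ and $m>8s^2$, the order of the derivative is at most

$$\frac m{s+1}+2+\frac m{4s^2}<\frac m{s+1}+\frac m{2s^2}\le\frac ms\le t.$$

Hence the derivative lies in $I$, and so does its multiple.

*Step 2: some monomial of $\mathcal M$ almost always survives.* Keep each variable with probability $z=r^{-1/\lambda}$. Call an edge open if all its variables are kept. Edges are then open independently with probability $1/r$.

Partition the steps into $K=\lfloor m/L\rfloor$ consecutive blocks, each of length between $L$ and $2L$. The *core* of a block is what remains after its first $s$ steps. Edges in the core involve only symbols indexed by that block, so sequences can be chosen separately for different cores.

Call a block *bad* if no sequence is open throughout its core. Blocks are bad independently. By Lemma 2, each is bad with probability at most $\exp(-R/(8L^2))$.

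Suppose that at most $\beta=sm/(2L^2)$ blocks are bad. Choose an open sequence in each good block, and complete these choices to a sequence $c$. Let $E$ contain the bad blocks and the first $s$ steps of every block. Then

$$|E|\le2L\beta+sK\le B,$$

and all variables of $\prod_{j\notin E}X_j(c)$ are kept.

A union bound over sets of bad blocks now shows that no monomial of $\mathcal M$ survives with probability at most

$$2^K\exp\Bigl(-\frac{\beta R}{8L^2}\Bigr)\le\exp\Bigl(\frac mL-\frac{mR}{16L^4}\Bigr)\le\exp\Bigl(-\frac{mR}{32L^4}\Bigr).$$

The last inequality uses $R\ge32L^3$. Apply Lemma 1 and take logarithms. ∎

## 5 INFERENCE IN FEW ROUNDS

This section connects circuits to powers of ideals, and then proves the bound for unrestricted circuits.

### 5.1 EXPANDING A CIRCUIT

Write $g^{(e)}$ for the homogeneous component of degree $e$ of $g$. For $\ell\ge2$, let $I_\ell$ be generated by the nonzero components of degree at least $\ell$ of the circuit's products.

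Fix a threshold $T\ge2$, and write $f$ as a linear combination of degree-$n$ components of products. Whenever a component has degree $e\ge T$, substitute

$$(UV)^{(e)}=\sum_{0<j<e}U^{(j)}V^{(e-j)},$$

and expand $U^{(j)}$ and $V^{(e-j)}$ into components of earlier items. Discard zero terms. Each final term has a binary *expansion tree* with these properties:

- Every node is a nonzero component of an item, and its children come from earlier rounds.
- The root has degree $n$, and the degree of an internal node is the sum of its children's degrees.
- Internal nodes have degree at least $T$, and leaves have degree less than $T$.
- The term is a constant times the product of the leaves.

Call a leaf *heavy* if its degree is at least $\ell$, and *light* otherwise. Heavy leaves are generators of $I_\ell$, which proves the following.

**Lemma 4.** *If every expansion tree has at least $t$ heavy leaves, then $f\in I_\ell^t$.*

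### 5.2 UNRESTRICTED CIRCUITS

**Theorem 1.** *Let $s\ge2$, $n\ge16s^3$, and $R=r^s\ge2^{14}s^9$. Suppose that a circuit with $S$ products and $d$ rounds computes the likelihood (1).*

*(a) If $n$ and $s$ are powers of two and $d=\log_2n$, then*

$$S\ge\frac{nR^2}{2^{19}s^{12}}.$$

*(b) If $d\le\log_2n+k$, where $0\le k\le s/4-3$, then*

$$S\ge\frac{nR\,r^{\lfloor s/(2k+6)\rfloor}}{2^{19}s^{12}}.$$

*Proof.* Take $\ell=s$ in part (a), and $\ell=\lfloor s/(2k+6)\rfloor\ge2$ in part (b). Use the threshold $T=2\ell$. We first show that every expansion tree has at least $n/s$ heavy leaves. A node at distance $i$ from the root has degree at most $2^{d-i}$.

In part (a), this forces every internal node to split its degree equally. There are exactly $n/s$ leaves, all of degree $s$.

In part (b), consider a tree with $t$ heavy leaves, and put $H=d-\log_2\ell$. Every internal node has a child of degree at least $\ell$, and therefore has a heavy leaf below it. In particular, $1\le t\le n/\ell\le2^H$.

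There are at most $\min(2^i,t)$ internal nodes at distance $i$, and none at distance greater than $H-1$. The levels with $2^i\le t$ hold at most $2t-1$ of them. The other levels hold at most $t(H-\log_2t)$.

A binary tree has one more leaf than it has internal nodes. Hence there are at most $t(1+H-\log_2t)$ light leaves. Adding the degrees of all leaves gives

$$n\le2\ell t+\ell t(1+H-\log_2t).$$

With $u=n/(\ell t)$, this implies $u\le3+k+\log_2u$. Since $\log_2u\le u/2$ for $u\ge4$, we get $u\le2k+6$. Thus $t\ge n/((2k+6)\ell)\ge n/s$.

In both parts, Lemma 4 lets us apply Proposition 3 to $I_\ell$, with $m=n$, $\lambda=1$, and $L=8s^3$. Each product supplies at most one generator of each degree $e\ge\ell$. Its contribution to the left side of (2) is at most

$$\sum_{e\ge\ell}-\ln(1-r^{-e})\le2\sum_{e\ge\ell}r^{-e}\le4r^{-\ell}.$$

Therefore $4Sr^{-\ell}\ge nR/(2^{17}s^{12})$. ∎

Three choices of parameters illustrate part (a), in terms of the number of inputs $N=nrR$. In each, $s$ is a power of two and the serial work is $O(N)$.

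- With $r=2$ and $n=16s^3$, the bound is $N^{2-o(1)}$.
- With $s$ fixed, $n=16s^3$, and $r$ growing, the degree is constant and the bound is $\Omega(N^{2-2/(s+1)})$.
- With $r=2$ and $n=R$, the circuit has $\Theta(\log N)$ rounds and the bound is $N^{3/2-o(1)}$.

At minimum depth, the optimal exponent of $R$ thus lies between 2 and $\omega$. It is known that $\omega<2.372$ (Alman et al. 2025), and a recent preprint gives $\omega\le9/4$ over the complex numbers (OpenAI 2026). Raising the exponent in part (a) above 2 would prove $\omega>2$.

## 6 INFERENCE IN MANY ROUNDS

A common way to save work is to process blocks serially and use doubling only on the block summaries. Such circuits may have too many rounds for Theorem 1. This section moves the argument to the degree at which the summaries are formed.

### 6.1 SLOWING THE CHAIN

**Proposition 5.** *There is an absolute constant $C$ with the following property. Let $s\ge2$ be a prime power, and let $D\ge\ell\ge s$ be integers with $n\ge CD^3$ and $r^{s-1}\ge CD^9$. Suppose that $f\in I^t$, where $t\ge n/D$ and $I$ is generated by $S$ homogeneous polynomials of degree at least $\ell$. Then*

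$$S\ge\frac{n\,r^{(s-1)(1+\gamma)}}{CD^{14}},\qquad\text{where }\gamma=\frac{\ell}{D+2s}.\tag{3}$$

*Proof.* Let $\lambda$ be the least integer that is at least $(D+1)/(s-1)$ and coprime to $s$. One of any two consecutive integers is coprime to a prime power, so

$$D+1\le\lambda(s-1)\le D+2s\le3D.\tag{4}$$

Put $m=\lfloor n/\lambda\rfloor$. We restrict the tables so that $\lambda$ steps of the chain simulate one step of a chain of order $s-1$.

Let $i_j=(j-1)\lambda+1$. Call an assignment *admissible* if $a_{1-s}=1$ and $a_i=a_{i-s}$ for every $1\le i\le n$ outside $\{i_1,\dots,i_m\}$.

Regard the residues modulo $s$ as registers, initially holding $a_{1-s},\dots,a_0$. Position $i_j$ overwrites register $i_j\bmod s$ with the free symbol $c_j=a_{i_j}$. All other positions leave the registers unchanged. For $2-s\le j\le0$, let $c_j$ be the initial content of register $i_j\bmod s$.

Because $\lambda$ is coprime to $s$, any $s$ consecutive values of $j$ name all the registers. Admissible assignments therefore correspond bijectively to sequences $(c_{2-s},\dots,c_m)$. Moreover, for $i_j\le i\le j\lambda$, the window $(a_{i-s+1},\dots,a_i)$ is a rearrangement of $(c_{j-s+1},\dots,c_j)$, in an order depending only on $i$.

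Now substitute as follows.

- Set an entry of $\psi_i$ to zero if it violates the condition at $i$. For $i=1$, that condition is $a_{1-s}=1$.
- For $i=(j-1)\lambda+u$, with $1\le j\le m$ and $1\le u\le\lambda$, replace each remaining entry by the $u$-th variable of the edge $(j;c_{j-s+1},\dots,c_j)$.
- For $i>m\lambda$, replace each remaining entry by a new variable $y_i$.

This takes $f$ to $F_{m,s-1,\lambda}\prod_{i>m\lambda}y_i$. Differentiate by the fewer than $\lambda$ variables $y_i$, and then set them to zero. We obtain $F_{m,s-1,\lambda}\in(I')^{t-\lambda}$, where $I'$ is generated by the images of the original generators. Each image is zero or homogeneous of unchanged degree.

For large enough $C$ we have $n\ge\lambda D(D+1)$, so (4) gives

$$t-\lambda\ge\frac n{D+1}\ge\frac m{s-1}.$$

Put $L=8(s-1)^3\lambda$. Then $L\le24D^3$ and $2L\lambda\le144D^3$. For large enough $C$, it follows that $m\ge2L$ and $r^{s-1}\ge32L^3$. Proposition 3 therefore applies, with $s-1$ in place of $s$.

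For a generator $g$ of $I'$, put $x=r^{-\deg(g)/\lambda}$. Then $1-x\ge1-2^{-1/\lambda}\ge1/(2\lambda)$. By (4),

$$-\ln(1-x)\le\frac{x}{1-x}\le2\lambda r^{-\ell/\lambda}\le2\lambda r^{-(s-1)\gamma}.$$

Inequality (2) now yields $2\lambda Sr^{-(s-1)\gamma}\ge mr^{s-1}/(32L^4)$. Substituting $m\ge n/(2\lambda)$, $\lambda\le3D$, and $L\le24D^3$ gives (3). ∎

### 6.2 SUMMARIES, BALANCED CIRCUITS, AND FIXED SCHEDULES

A circuit is *homogeneous* if each factor, and the output, is a linear combination of items of one degree. Here inputs have degree 1, and the degree of a product is the sum of the degrees of its factors.

A homogeneous circuit is *$k$-balanced above $\ell$*, for an integer $k\ge1$, if for every $x\ge\ell$ each directed path contains at most $k$ products with degrees in $[x,2x)$. The computation below degree $\ell$ may be entirely serial.

A homogeneous circuit has a *single shape* if its items can be assigned rooted binary trees as follows. Inputs receive the one-node tree. Items in the same factor, or in the output, receive the same tree. A product receives the trees of its two factors, joined under a new root. This class includes every fixed order of combining tables, with any bilinear algorithm used for each combination.

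**Theorem 2.** *Let $s\ge2$ be a prime power, and let $C$ be the constant of Proposition 5. In each case below, if $n\ge CD^3$ and $r^{s-1}\ge CD^9$, then*

$$S\ge\frac{n\,r^{(s-1)(1+\gamma)}}{CD^{14}}.$$

*(a) The likelihood is a polynomial in $S$ homogeneous polynomials of the same degree $\ell\ge s$. Here $D=\ell$ and $\gamma=\ell/(\ell+2s)$.*

*(b) The likelihood has a homogeneous circuit with $S$ products that is $k$-balanced above an integer $\ell\ge s$. Here $D=8k\ell$ and $\gamma=1/(8k+2)$.*

*(c) The likelihood has a homogeneous circuit of a single shape, with $S$ products and $d$ rounds. Here $q=\lceil\log_2(4d)\rceil$, $D=12qds$, and $\gamma=1/(3q+2)$.*

*Proof.* (a) Only products of exactly $n/\ell$ of the given polynomials contribute in degree $n$. Apply Proposition 5 to the ideal that they generate.

In the other two cases the circuit is homogeneous, so $I_\ell$ has at most $S$ generators.

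(b) Expand with threshold $T=4k\ell$. In one expansion tree, consider the nodes with degrees in $[2^iT,2^{i+1}T)$. The lowest of these have disjoint subtrees, so they number at most $n/(2^iT)$. Every other such node lies above one of them, and each path contains at most $k$ such nodes.

Summing over $i\ge0$ gives at most $2kn/T=n/(2\ell)$ internal nodes. Each has at most one light child, so the light leaves have total degree at most $n/2$. There are therefore at least $n/(2T)=n/D$ heavy leaves. Apply Lemma 4 and Proposition 5, noting that $\ell/(D+2s)\ge1/(8k+2)$.

(c) Expand with threshold $T=4ds$. At each distance from the root there are at most $n/T$ internal nodes, so there are at most $n/(4s)$ in all. Each has at most one child of degree below $s$. Hence the leaves with degrees in $[s,4ds)$ have total degree at least $3n/4$.

These degrees are covered by $q$ intervals $[\ell,2\ell)$, with $\ell=2^is<4ds$. One interval carries total degree at least $3n/(4q)$, and so contains at least $n/(3q\ell)$ leaves.

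All expansion trees have the same leaf degrees, because the circuit has a single shape. The same $\ell$ therefore works for all of them. Apply Lemma 4 and Proposition 5 with $3q\ell\le D$ in place of $D$, noting that $\ell/(3q\ell+2s)\ge1/(3q+2)$. ∎

Part (a) places no restriction on how the summaries are computed or combined. For binary variables and $s^2\le\ell\le s^{O(1)}$, it requires $nR^2/s^{O(1)}$ of them. The entries of the block transfer matrices attain this up to a factor polynomial in $s$.

Part (c) applies at polylogarithmic depth. For $r=2$ and $d\le s^{O(1)}$, it exceeds the serial work by a factor of $2^{\Omega(s/\log s)}$.

Part (b) bears on general depth reduction. The construction of Valiant, Skyum, Berkowitz, and Rackoff (1983) is commonly stated with the following normal form (see Saptharishi's survey). The circuit is homogeneous, each product has at most five factors, and each factor has at most half the degree of the product. Every homogeneous polynomial has such a circuit, of size polynomial in its degree and its original circuit size.

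**Corollary 6.** *There are explicit polynomials in $N$ variables, of degree $O(\log^3N)$ and circuit size $O(N)$, whose circuits in this normal form need $N^{1+1/66-o(1)}$ products over every field.*

*Proof.* Split each product into at most four binary products. Along a path, the degrees of the original products at least double. An interval $[x,2x)$ therefore contains degrees of binary products from at most two of them, and the circuit is 8-balanced.

Apply Theorem 2(b) with $r=2$, $s$ a large power of two, $\ell=s$, and $n=\lceil C(64s)^3\rceil$. ∎

## 7 RELATED WORK

Pennock (1998) gives the parallel algorithm that motivates this paper. His computation of marginals is division-free. His propagation of evidence uses Bayes's rule and falls outside the present model. Hassan, Särkkä, and García-Fernández (2021) develop parallel scans for hidden Markov models. The view of inference as polynomial evaluation follows Darwiche (2003). Hyafil and Kung (1977) prove a constant-factor tradeoff between work and time for scalar linear recurrences.

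Jerrum and Snir (1982) prove tight bounds for circuits without subtraction. Bhargav et al. (2025) characterize monotone circuit size at fixed product depth by tree decompositions of bounded height. De Rezende et al. (2024) and Bernstein et al. (2026) prove polynomial size-depth tradeoffs for monotone circuits. Alon, Kumar, and Volk (2020) allow cancellation and prove a nearly quadratic bound, but require syntactic multilinearity.

For unrestricted circuits, Baur and Strassen (1983) prove $\Omega(N\log n)$ for explicit polynomials of degree $n$. Shoup and Smolensky (1997) and Raz (2010) prove bounds of the form $N^{1+\Omega(1/d)}$ at depth $d$. Theorem 1(b) has a similar form, but depends only on the excess of $d$ over $\log_2n$, and charges only for multiplications. The superpolynomial bounds of Limaye, Srinivasan, and Tavenas (2021) concern much shallower circuits, with products of unbounded fan-in.

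The closest method is that of shifted partial derivatives (Kayal 2012; Gupta et al. 2014), which also studies Hilbert functions of ideals of derivatives. Fournier et al. (2015) apply it to iterated matrix multiplication, and I take from them the idea of differentiating at evenly spaced layers. Those arguments bound the number of terms in a sum of products. Since $f$ is a sum of $R^{t-1}$ products of $t$ forms of degree $n/t$, counting terms cannot force more than about $tR$ distinct forms. The present argument instead measures the exponentially small fraction of the polynomial ring that lies outside the ideal.

The Hilbert series estimate inside Lemma 1 is classical, in the spirit of Golod and Shafarevich (1964) and Fröberg (1985). The use of Janson's inequality resembles Rossman's (2014) work on monotone circuits. To my knowledge, their combination into a lower bound for circuits with cancellation is new.

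## 8 CONCLUSION AND FUTURE WORK

On the chains of Theorem 1(a), every division-free circuit that matches the multiplication rounds of pointer jumping needs about $R^2$ products per clique, although serial inference needs only $rR$. Subtraction can lower the exponent from 3 to $\omega$, but not below 2. For wide chains, a polynomial gap persists with any constant number of extra rounds, and for balanced homogeneous circuits.

These results do not rule out every work-efficient algorithm of polylogarithmic time. For binary variables, Theorem 1(b) stops exceeding the serial work once $k$ is of order $s/\log s$. The proof of Theorem 2(c) identifies the obstacle. In any shallow circuit, each expansion tree has a useful degree $\ell$, but different trees may have different ones. Treating these degrees together would extend the bound to unrestricted circuits of polylogarithmic depth.

The bounds also concern exact inference with full clique tables as inputs. They do not cover approximation, division, or networks whose tables have short descriptions.

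## References

Alman, J., R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou (2025). More asymmetry yields faster matrix multiplication. *SODA*.

Alon, N., M. Kumar, and B. L. Volk (2020). Unbalancing sets and an almost quadratic lower bound for syntactically multilinear arithmetic circuits. *Combinatorica* 40.

Baur, W., and V. Strassen (1983). The complexity of partial derivatives. *Theoretical Computer Science* 22.

Bernstein, A., H. Fleischmann, B. Haeupler, G. Hoppenworth, and T. Saranurak (2026). Polynomial lower bounds for Steiner shortcuts via test functions. arXiv:2611.07043.

Bhargav, C. S., S. Chen, R. Curticapean, and P. Dwivedi (2025). Monotone bounded-depth complexity of homomorphism polynomials. arXiv:2505.22894.

Darwiche, A. (2003). A differential approach to inference in Bayesian networks. *Journal of the ACM* 50.

de Rezende, S. F., N. Fleming, D. A. Janett, J. Nordström, and S. Pang (2024). Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman. arXiv:2411.14267.

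Fournier, H., N. Limaye, G. Malod, and S. Srinivasan (2015). Lower bounds for depth-4 formulas computing iterated matrix multiplication. *SIAM Journal on Computing* 44.

Fröberg, R. (1985). An inequality for Hilbert series of graded algebras. *Mathematica Scandinavica* 56.

Golod, E. S., and I. R. Shafarevich (1964). On the class field tower. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 28.

Gupta, A., P. Kamath, N. Kayal, and R. Saptharishi (2014). Approaching the chasm at depth four. *Journal of the ACM* 61.

Hassan, S. S., S. Särkkä, and Á. F. García-Fernández (2021). Temporal parallelization of inference in hidden Markov models. *IEEE Transactions on Signal Processing* 69.

Hyafil, L., and H. T. Kung (1977). The complexity of parallel evaluation of linear recurrences. *Journal of the ACM* 24.

Janson, S., T. Łuczak, and A. Ruciński (2000). *Random Graphs*. Wiley.

Jerrum, M., and M. Snir (1982). Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29.

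Kayal, N. (2012). An exponential lower bound for the sum of powers of bounded degree polynomials. ECCC TR12-081.

Limaye, N., S. Srinivasan, and S. Tavenas (2021). Superpolynomial lower bounds against low-depth algebraic circuits. *FOCS*.

OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

Pennock, D. M. (1998). Logarithmic time parallel Bayesian inference. *UAI*. arXiv:1301.7406.

Raz, R. (2010). Elusive functions and lower bounds for arithmetic circuits. *Theory of Computing* 6.

Rossman, B. (2014). The monotone complexity of $k$-clique on random graphs. *SIAM Journal on Computing* 43.

Saptharishi, R. A survey of lower bounds in arithmetic circuit complexity. Online manuscript.

Shoup, V., and R. Smolensky (1997). Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity* 6.

Valiant, L. G., S. Skyum, S. Berkowitz, and C. Rackoff (1983). Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing* 12.
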